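# Extragradient approach to well-posed games without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex games in which the players' gradients are $L$-Lipschitz and each player has a convex private cost, given by its proximal operator. We assume that, for every choice of private costs, the equilibrium depends on linear perturbations of the costs with Lipschitz constant $1/\mu$. Such games need not be monotone, and the extragradient method can cycle on them for all small steplengths. For two players we restore convergence by dividing the steplength between the players by bisection. In any dimension, the residual is reduced by a factor $\varepsilon$ in $O(\kappa\log^2(2\kappa)\log(1/\varepsilon))$ gradient evaluations, where $\kappa=L/\mu$. Up to the squared logarithm, this matches the known lower bound for strongly convex-concave zero-sum games. The same bound, with a higher power of the logarithm, holds for any fixed number of players. If the Jacobian is also Lipschitz, a second method has a bound polynomial in the number of players.

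**Keywords:** Non-zero sum game, extragradient method, P-function, sensitivity of equilibria, oracle complexity.

## 1 Introduction

Let $\Omega=X_1\times\dots\times X_k$, $k\ge2$, be a product of nonempty closed convex sets in Euclidean spaces. We seek a Nash equilibrium, that is, a solution of the system

$$x_i^*\in\operatorname{Argmin}\{f_i(z_i,x^*_{-i})+\varphi_i(z_i)\mid z_i\in X_i\},\qquad i=1,\dots,k. \tag{1}$$

The function $f_i$ is convex and differentiable in the variable of player $i$. The *private cost* $\varphi_i$ is a closed proper convex function with domain in $X_i$, so it may include private constraints. Put

$$F_i(x)=\nabla_i f_i(x),\qquad T_i(x)=F_i(x)+\partial\varphi_i(x_i).$$

Then (1) means $0\in T(x^*)$. We write $|\cdot|$ for the Euclidean norm, $\|x\|=\sum_i|x_i|$ and $\|v\|_*=\max_i|v_i|$. Throughout the paper,

$$\|F(x)-F(y)\|_*\le L\|x-y\|\qquad\forall x,y\in\Omega. \tag{2}$$

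One *evaluation* consists of one value of $F$ and one proximal operation for each player. A smooth private cost may be included in $f_i$, and the proximal operation is then the projection onto $X_i$.

Rosen 1965 studied gradient methods for games in which $F$ becomes strictly monotone after the costs are multiplied by constant weights. Antipin 2003 asked when the methods of convex optimization carry over to problem (1). He proved convergence of the extragradient method of Korpelevich 1976 for two person games with a positive semi-definite normalized function. His condition implies monotonicity and is unaffected by adding convex private costs. For strongly monotone $F$ the extragradient method has complexity proportional to the condition number, Tseng 1995. Recent accelerated methods, such as Lee, Ryu and Yun 2026, also require monotonicity. Other extensions assume an inequality of Minty type at a solution, Diakonikolas, Daskalakis and Jordan 2021. Without such assumptions the problem is PPAD-complete, Papadimitriou, Vlatakis-Gkaragkounis and Zampetakis 2023.

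Uniqueness and stability of equilibria hold in a much wider class, that of uniform P-functions; see Gale and Nikaido 1965, Moré 1974, Facchinei and Pang 2003, Parise and Ozdaglar 2019. Methods for this class use Jacobians, through merit functions, Newton steps or interior points, Facchinei and Pang 2003, Kojima et al. 1991. Best-response methods are justified under stronger dominance conditions, Scutari et al. 2014. We know of no dimension-free bound for this class that uses only values of $F$.

In this paper we show that stability alone gives essentially the complexity of the strongly monotone case. An inclusion $v\in T(x)$ says that $x$ is an equilibrium after $\langle v_i,z_i\rangle$ is subtracted from the cost of each player. We call $v$ a *residual* at $x$. We call $F$ *well-posed with modulus* $\mu>0$ if, for every choice of private costs,

$$\mu\|x-y\|\le\|v-w\|_*\qquad\text{whenever } v\in T(x),\ w\in T(y). \tag{3}$$

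The constants $\mu\le L$ are assumed known, and $\kappa=L/\mu$. Under (2) and (3), the following numbers of evaluations reduce a residual of norm $M$ by a factor $\varepsilon\le1/2$. All implied constants and $C$ are absolute.

- For two players, $O(\kappa\log^2(2\kappa)\log(1/\varepsilon))$ (Theorem 1).
- For $k$ players, $\kappa\,(Ck\log(k\kappa))^{k+1}\log(1/\varepsilon)$ (Theorem 2).
- For $k$ players and an $H$-Lipschitz Jacobian, $O(k^2\kappa^2\log(1/\varepsilon)+kHM/\mu^2)$ (Theorem 3).

For fixed $k$, the first two bounds match the lower bound for zero-sum games up to logarithms of $\kappa$. Theorem 4 treats two person games on bounded sets when only uniqueness under strictly convex private costs is assumed. Coupled constraints are not considered.

The idea is to give the step to those players whose residual is largest *after* the step. Condition (3) guarantees that some moving player reduces his residual. If all moving players end with the largest residual, then the largest residual decreases.

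## 2 Discussion of the well-posedness condition

We first eliminate the private costs from (3). Links of this kind between the P-property and stability are classical; for the linear case see Mathias and Pang 1990.

**Proposition 1.** *The map $F$ is well-posed with modulus $\mu$ if and only if, for all distinct $x,y\in\Omega$, there is a player $i$ such that*

$$x_i\ne y_i,\qquad \langle F_i(x)-F_i(y),x_i-y_i\rangle\ge\mu\,|x_i-y_i|\,\|x-y\|. \tag{4}$$

*Proof.* Let $v\in T(x)$ and $w\in T(y)$. Since $\partial\varphi_i$ is monotone, the inner product in (4) is at most $\langle v_i-w_i,x_i-y_i\rangle$. Hence (4) implies (3).

Conversely, fix $x\ne y$ and let $\varphi_i$ be the indicator of the segment $[y_i,x_i]$. If $x_i=y_i$, put $v_i=w_i=0$. Otherwise put $e_i=(x_i-y_i)/|x_i-y_i|$ and

$$w_i=\langle F_i(y),e_i\rangle e_i,\qquad v_i=w_i+\max\{0,\langle F_i(x)-F_i(y),e_i\rangle\}\,e_i.$$

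Then $v\in T(x)$ and $w\in T(y)$, and (3) gives (4). ∎

A strongly monotone map with Euclidean modulus $\nu$ satisfies (4) with $\mu=\nu/k$. A uniform P-function is defined by $\max_i\langle F_i(x)-F_i(y),x_i-y_i\rangle\ge\nu|x-y|^2$. It satisfies (4) with $\mu=\nu/\sqrt k$. The proofs of Theorems 1–3 use only (2) and (4), so they also apply to variational inequalities on Cartesian products.

Condition (4) can be checked on Jacobians. The next two statements are quantitative forms of results of Gale and Nikaido 1965.

**Lemma 1.** *Let $A$ be a square matrix. Suppose that for every probability vector $s$ there is an index $i$ with $s_i>0$ and $(As)_i\ge\gamma$. Then some probability vector $s$ satisfies $(As)_i\ge\gamma$ for all $i$.*

*Proof.* By Kakutani's theorem, some $s$ minimizes $t\mapsto\langle As,t\rangle$ over probability vectors. Every index in its support corresponds to a smallest component of $As$. ∎

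**Proposition 2.** *Let $F$ be continuously differentiable near $\Omega$. If every linear map $F'(z)$, $z\in\Omega$, satisfies (4) on the whole space, then $F$ satisfies (4) with the same $\mu$.*

*Proof.* Fix $x\ne y$ and define $e_i$ as above. We move from $z=y$ to $z=x$ within the product of the segments $[y_i,x_i]$. Let $I$ be the set of players with $z_i\ne x_i$. Lemma 1 applies to the matrix $(\langle\partial_jF_i(z)e_j,e_i\rangle)_{i,j\in I}$ with $\gamma=\mu$ and gives a vector $s$. Move each $z_j$, $j\in I$, by $hs_je_j$, where $h$ is the largest admissible number not exceeding $h_0$.

Each step has length $h_0$ or removes a player from $I$. The process therefore reaches $x$, and its total length is $\|x-y\|$. Some player $i$ belongs to $I$ during every step. By uniform continuity of $F'$, a step of length $h$ increases $\langle F_i(z),e_i\rangle$ by at least $(\mu-o(1))h$ as $h_0\to0$. Sum over the steps and let $h_0\to0$ along a sequence with the same $i$. ∎

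In particular, suppose that there are weights $r_i(z)\in[0,1]$ with

$$\sum_i r_i(z)\langle (F'(z)h)_i,h_i\rangle\ge\nu|h|^2\qquad\forall z\in\Omega,\ \forall h. \tag{5}$$

If $\nu>0$, then $F$ is well-posed with $\mu=\nu/k$. This is Rosen's condition, except that the weights may depend arbitrarily on the point and need not be known. The next example shows that this freedom defeats the usual method.

**Example 1.** We construct a smooth well-posed two person game on which the extragradient method, with a common steplength $\alpha$, fails to converge for all small $\alpha$.

The first player chooses $x$ in the square with vertices $(\pm64,0)$, $(0,\pm64)$. The second chooses $y\in[0,200]$. Put

$$e=(1,0),\quad p_0=(64,0),\quad p_1=(16,24),\quad p_2=(-4,8),\quad p_3=(-1,0),$$

and $a_j=e+p_{j-1}-p_j$ for $j=1,2,3$. Then $|a_j|<55$, and $\langle a_j,x\rangle\ge2$ on $[p_{j-1},p_j]$. Choose smooth functions as follows:

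- $\Theta$ is convex, vanishes on $(-\infty,1/2]$ and has slope $1$ on $[1,\infty)$;
- $0\le\beta\le1$, with $\beta(x)=1$ for $|x|\le1/400$ and $\beta(x)=0$ for $|x|\ge1/200$;
- $0\le c_j\le1$ is supported in $[99+j,100+j]$ and is sufficiently close in $L^1$ to the indicator of this interval.

The costs are

$$f_1=-\langle e,x\rangle+\sum_{j=1}^3c_j(y)\Theta(\langle a_j,x\rangle)+\tfrac\lambda2|x|^2,\qquad f_2=(10^6\beta(x)-1)y+\tfrac\lambda2y^2.$$

We have $\partial_yF_1=0$ for $|x|\le1/200$ and $\partial_xF_2=0$ for $|x|\ge1/200$. Thus the Jacobian is everywhere block triangular, with diagonal blocks at least $\lambda I$. For $\lambda>0$, condition (5) holds with some $\nu>0$: give weight $1$ to the player who is locally unaffected by the other, and weight $\lambda^2/L^2$ to the other player.

Consider the projected gradient flow for $\lambda=0$, starting in a small neighbourhood $U$ of $(p_0,90)$ in $\Omega$. The point $x$ settles at $p_0$, while $y$ grows at unit speed. As $y$ crosses $[100,103]$, the point $x$ closely follows the polygon $p_0p_1p_2p_3$. It then drifts in the direction $e$ through the disc $|x|\le1/400$, which resets $y$ to zero. It returns to $p_0$ before $y$ reaches $70$. So every such trajectory passes near $x=0$ and then through $(p_0,90)$, within time $200$.

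As $\alpha,\lambda\to0$, the extragradient iterates approximate this flow uniformly on bounded time intervals and uniformly in the starting point. This is the standard Euler approximation for a normal cone plus a Lipschitz map. Hence, for all small $\alpha$ and $\lambda$, iterates starting in $U$ pass near $x=0$ and return to $U$ infinitely often.

**Example 2.** It is essential that (3) hold for all private costs. Take $X_1=X_2=R^n$ and $F(x)=(x_2,Ux_1-b)$, where $U$ is orthogonal and $|b|=1$. For $\varphi=0$, inequalities (2) and (3) hold with $L=1$ and $\mu=1/2$. After $n-1$ evaluations, a deterministic method knows $U$ only on a proper subspace $V$, and the answers can be chosen so that $UV\perp b$. Then $x_1^*=U^{-1}b$ may be either of two opposite unit vectors. No dimension-free bound is possible.

Finally we recall a lower bound. For zero-sum games with $L$-Lipschitz gradients and strong convexity and concavity modulus $\nu$, first-order methods that stay in the linear span of the computed gradients need $\Omega((L/\nu)\log(1/\varepsilon))$ evaluations, for large $L/\nu$, small $\varepsilon$ and sufficiently large dimension, Zhang, Hong and Zhang 2022. These games are well-posed with $\mu=\nu/2$. Thus the factor $\kappa\log(1/\varepsilon)$ below cannot be improved by such methods.

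## 3 Balanced extragradient method for two person games

The first two lemmas of this section hold for any $k$. Let $v\in T(x)$ and $M=\|v\|_*>0$. Give each player a steplength $\alpha_i>0$, with $\sum_i\alpha_i\le1/(2L)$, and iterate

$$z^0=x,\qquad z_i^{l+1}=\operatorname{prox}_{\alpha_i\varphi_i}\bigl(x_i-\alpha_iF_i(z^l)\bigr). \tag{6}$$

The points $z^1$ and $z^2$ are the two half-steps of the extragradient method. As in Nemirovski 2004, we regard (6) as a fixed point iteration. It is a contraction of $\Omega$ with factor $1/2$. Denote its limit by $z=z(\alpha)$ and put

$$w_i=w_i(\alpha)=\frac{x_i-z_i}{\alpha_i},\qquad\text{so that } w\in T(z).$$

Stopping after finitely many steps gives the computable pair

$$\tilde z=z^{N+1},\qquad \tilde v_i=\frac{x_i-z_i^{N+1}}{\alpha_i}+F_i(z^{N+1})-F_i(z^N),\qquad\tilde v\in T(\tilde z). \tag{7}$$

**Lemma 2.** *The following estimates hold.*

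*(a) $L\|z-x\|\le M$ and $\|w\|_*\le2M$.*

*(b) $\|\tilde v-w\|_*\le3\cdot2^{-N}M$.*

*(c) If $\alpha'$ is another admissible vector and $|\alpha_i-\alpha_i'|\le\rho\alpha_i'$ for all $i$, then $\|w(\alpha)-w(\alpha')\|_*\le6\rho M$.*

*Proof.* Since $x_i=\operatorname{prox}_{\alpha_i\varphi_i}(x_i+\alpha_i(v_i-F_i(x)))$, we have $|z_i-x_i|\le\alpha_i(M+L\|z-x\|)$. Summing over $i$ gives the first bound in (a), and the second follows.

By (a), $L\|z^N-z\|\le2^{-N}M$. The first term of $\tilde v_i$ differs from $w_i$ by at most this number. The remaining difference has norm at most $L\|z^{N+1}-z^N\|\le\frac32\,2^{-N}M$. This proves (b).

For (c), write $z',w'$ for the vectors corresponding to $\alpha'$. The inclusion $w_i-F_i(z)\in\partial\varphi_i(z_i)$ gives

$$z_i=\operatorname{prox}_{\alpha_i'\varphi_i}\bigl(x_i-\alpha_i'F_i(z)+(\alpha_i'-\alpha_i)w_i\bigr).$$

Hence $|z_i-z_i'|\le\alpha_i'(2\rho M+L\|z-z'\|)$. Summing gives $L\|z-z'\|\le2\rho M$, so $|z_i-z_i'|\le4\rho M\alpha_i'$. Now use $\alpha_i'(w_i'-w_i)=(\alpha_i-\alpha_i')w_i+z_i-z_i'$. ∎

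The next inequality takes the place of monotonicity.

**Lemma 3.** *Let $F$ be well-posed with modulus $\mu$. Every nonempty set $I$ of players contains a player $i$ such that*

$$|w_i|+\mu\sum_{j\in I}\alpha_j|w_j|\le M+L\sum_{j\notin I}\alpha_j|w_j|. \tag{8}$$

*Proof.* Define $y\in\Omega$ by $y_j=z_j$ for $j\in I$ and $y_j=x_j$ otherwise. The two sums in (8) equal $\|y-x\|$ and $\|z-y\|$. If $y=x$, the left side vanishes.

Otherwise apply (4) to $y$ and $x$. The resulting player $i$ belongs to $I$. Put $e=(z_i-x_i)/|z_i-x_i|=-w_i/|w_i|$. By monotonicity of $\partial\varphi_i$, and then by (4) and (2),

$$M-|w_i|\ge\langle w_i-v_i,e\rangle\ge\langle F_i(z)-F_i(x),e\rangle\ge\mu\|y-x\|-L\|z-y\|.\qquad∎$$

Now let $k=2$. Put

$$\delta=\frac1{100\kappa},\qquad N=\Bigl\lceil\log_2\frac3\delta\Bigr\rceil,\qquad \alpha(t)=\frac{(t,\,1-t)}{2L},\quad t\in[\delta,1-\delta].$$

Let $\tilde z(t),\tilde v(t)$ be the pair (7) for $\alpha(t)$, and let $d(t)=|\tilde v_1(t)|-|\tilde v_2(t)|$. One iteration of the *balanced extragradient method*, from $(x,v)=(x^n,v^n)$, is as follows.

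1. If $d(\delta)\le0$, take $t=\delta$.
2. Otherwise, if $d(1-\delta)\ge0$, take $t=1-\delta$.
3. Otherwise find by bisection $t<t'$ with $d(t)>0\ge d(t')$ and $t'-t\le\delta^2/6$.

In each case set $(x^{n+1},v^{n+1})=(\tilde z(t),\tilde v(t))$. The method stops if the residual is zero. This choice of $t$ can be viewed as an implicit form of the Gauss–Southwell rule.

For any $k$, an initial pair is obtained from an arbitrary $\hat x\in\Omega$ by

$$x_i^0=\operatorname{prox}_{\varphi_i/(kL)}\Bigl(\hat x_i-\frac{F_i(\hat x)}{kL}\Bigr),\qquad v^0=kL(\hat x-x^0)+F(x^0)-F(\hat x).$$

If $x^*$ is an equilibrium, nonexpansiveness of the proximal operators gives $\|x^0-x^*\|\le2\|\hat x-x^*\|$. Therefore

$$\|v^0\|_*\le3(k+1)L\|\hat x-x^*\|. \tag{9}$$

**Theorem 1.** *Suppose that $k=2$ and that $F$ satisfies (2) and is well-posed with modulus $\mu$. Then, for any private costs, game (1) has a unique equilibrium $x^*$, and the balanced extragradient method satisfies*

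$$\mu\|x^n-x^*\|\le\|v^n\|_*\le\Bigl(1-\frac1{4\kappa}\Bigr)^n\|v^0\|_*.$$

*Each iteration uses $O(\log^2(2\kappa))$ evaluations.*

*Proof.* Put $M=\|v^n\|_*$. By Lemma 2(b), $\|\tilde v(t)-w(\alpha(t))\|_*\le\delta M$ for every $t$.

In case 1, apply (8) with $I=\{2\}$. Since $L\alpha_1|w_1|\le\delta M$, we get

$$|w_2|\Bigl(1+\frac{1-\delta}{2\kappa}\Bigr)\le(1+\delta)M.$$

The second player has the larger computed residual. Using $\kappa\ge1$, we obtain

$$\|v^{n+1}\|_*\le|w_2|+\delta M\le\Bigl(1-\frac{0.33}{\kappa}+2\delta\Bigr)M\le\Bigl(1-\frac1{4\kappa}\Bigr)M.$$

Case 2 is symmetric.

In case 3, Lemma 2(c) applies with $\rho=\delta/6$. It gives $\|\tilde v(t)-\tilde v(t')\|_*\le3\delta M$, so $0<d(t)\le6\delta M$. Inequality (8) with $I=\{1,2\}$ gives

$$\min_i|w_i|\,\Bigl(1+\frac1{2\kappa}\Bigr)\le M.$$

Consequently

$$\|v^{n+1}\|_*\le\min_i|w_i|+7\delta M\le\Bigl(1-\frac1{3\kappa}+7\delta\Bigr)M\le\Bigl(1-\frac1{4\kappa}\Bigr)M.$$

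Thus $v^n\to0$, and $x^n$ is a Cauchy sequence by (3). The graph of $T$ is closed, so the limit is an equilibrium. Uniqueness and the distance estimate follow from (3). An iteration tries $O(\log(2\kappa))$ values of $t$, and each costs at most $N+2$ evaluations. ∎

## 4 Balanced extragradient method for k person games

With more players one bisection no longer suffices. We prescribe a target level $m<M$ for the residuals and describe the required steplengths through an auxiliary game. Put

$$\gamma=\frac1{4k\kappa}\le\frac18,\qquad m=(1-\gamma)M,\qquad\alpha_+=\frac1{2kL},\qquad\alpha_-=\gamma\alpha_+.$$

For a displacement $\zeta$ of one player, let $a(\zeta)$ be the projection of $|\zeta|/m$ onto $[\alpha_-,\alpha_+]$, and let $Q(\zeta)=\zeta/a(\zeta)$. Then

$$|Q(\zeta)|\ \text{ is the projection of } m \text{ onto }\ \bigl[\,|\zeta|/\alpha_+,\ |\zeta|/\alpha_-\bigr]. \tag{10}$$

The map $Q$ is the gradient of a convex radial function and is Lipschitz with constant $1/\alpha_-$. It acts as a dry friction with threshold $m$.

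For $0\le j\le k$ and given $\alpha_{j+1},\dots,\alpha_k\in[\alpha_-,\alpha_+]$, let $\mathcal P_j$ be the problem

$$w\in T(z),\qquad w+G(z-x)=0,\qquad G_i(\zeta)=\begin{cases}Q(\zeta_i),&i\le j,\\ \zeta_i/\alpha_i,&i>j.\end{cases}$$

Problem $\mathcal P_0$ is solved by (6). Each $\mathcal P_j$ has a solution of the form $(z(\alpha),w(\alpha))$. Indeed, the map $\alpha_i\mapsto a(z_i(\alpha)-x_i)$, $i\le j$, is continuous by Lemma 2(c), so Brouwer's theorem applies.

Problem $\mathcal P_j$ is game (1) with additional convex private costs. Hence (3) applies to it, and its solution $(z,w)$ is unique. Moreover, if $w'\in T(z')$ has *defect* $\|w'+G(z'-x)\|_*\le\eta$, then $\|z'-z\|\le\eta/\mu$. It follows that

$$\|w'-w\|_*\le\Lambda\eta,\qquad\Lambda=1+\frac1{\mu\alpha_-}=1+8k^2\kappa^2. \tag{11}$$

We say that a pair $\tilde v\in T(\tilde z)$ solves $\mathcal P_j$ *with accuracy* $\eta$ if $\|\tilde v-w\|_*\le\eta$. We find such pairs by nested bisection, a device used for contractions by Shellman and Sikorski 2003.

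**Lemma 4.** *Let $1\le j\le k$ and $0<\eta\le M$. Problem $\mathcal P_j$ can be solved with accuracy $3\Lambda\eta$ by solving $O(\log(\Lambda M/\eta))$ problems $\mathcal P_{j-1}$ with accuracy $\eta$.*

*Proof.* Write $z(b),w(b)$ for the solution of $\mathcal P_{j-1}$ with $\alpha_j=b$, and $\tilde v(b)$ for the computed residual. By Lemma 2(a), the defect of $(z(b),w(b))$ in the problem with $\alpha_j=b'$ is at most $2M|b-b'|/\alpha_-$. Thus (11) gives

$$\|w(b)-w(b')\|_*\le2\Lambda M|b-b'|/\alpha_-. \tag{12}$$

If $|\tilde v_j(\alpha_-)|\le m$, take $b=\alpha_-$. Otherwise, if $|\tilde v_j(\alpha_+)|\ge m$, take $b=\alpha_+$. Otherwise bisect, keeping $|\tilde v_j(b)|>m\ge|\tilde v_j(b')|$, until the right side of (12) is at most $\eta$. Since $\alpha_+/\alpha_-\le\Lambda$, the number of trials is as stated. In the three cases we have, respectively,

$$|w_j(b)|\le m+\eta,\qquad |w_j(b)|\ge m-\eta,\qquad\bigl||w_j(b)|-m\bigr|\le2\eta.$$

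Put $\zeta=z_j(b)-x_j=-bw_j(b)$. The interval in (10) contains $|w_j(b)|$. This number is its right endpoint in the first case and its left endpoint in the second. In all cases, therefore, $|w_j(b)+Q(\zeta)|\le2\eta$. The other equations of $\mathcal P_j$ hold exactly. By (11), the computed pair has accuracy $2\Lambda\eta+\eta\le3\Lambda\eta$. ∎

One iteration of the $k$ person method replaces $(x,v)$ by a solution of $\mathcal P_k$ with accuracy $\gamma M/2$, computed recursively by Lemma 4.

**Theorem 2.** *Suppose that $F$ satisfies (2) and is well-posed with modulus $\mu$. Then, for any private costs, game (1) has a unique equilibrium $x^*$, and the $k$ person method satisfies*

$$\mu\|x^n-x^*\|\le\|v^n\|_*\le\Bigl(1-\frac1{8k\kappa}\Bigr)^n\|v^0\|_*.$$

*Each iteration uses at most $(Ck\log(k\kappa))^{k+1}$ evaluations, where $C$ is an absolute constant.*

*Proof.* Let $(z,w)$ solve $\mathcal P_k$, and put $\alpha_i=a(z_i-x_i)$. By construction, $|w_i|>m$ implies $\alpha_i=\alpha_+$, and $|w_i|<m$ implies $\alpha_i=\alpha_-$.

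Suppose that $\|w\|_*>m$, and apply (8) to $I=\{i:|w_i|\ge m\}$. Since $\mu\alpha_+=2\gamma$ and $Lk\alpha_-=\gamma/2$, we obtain

$$(1-\gamma)(1+2\gamma)\le1+\gamma/2.$$

This is false for $0<\gamma\le1/8$. Hence $\|w\|_*\le m$, and the computed residual has norm at most $(1-\gamma/2)M$. Existence, uniqueness and the distance estimate follow as in Theorem 1.

All accuracies required in the recursion are at least $(3\Lambda)^{-k}\gamma M/2$. Thus each call at each of the $k$ levels makes $O(k\log(k\kappa))$ trials. By Lemma 2(b), each problem $\mathcal P_0$ costs $O(k\log(k\kappa))$ evaluations. ∎

## 5 Gradient method for smooth games with many players

The bound of Theorem 2 grows more than exponentially with $k$. For smoother games the nested bisection can be replaced by a linear program in at most $k+1$ variables, at the price of a second factor $\kappa$. Assume, with a known constant $H$, that

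$$\|F(y)-F(x)-F'(x)(y-x)\|_*\le H\|y-x\|^2\qquad\forall x,y\in\Omega. \tag{13}$$

For quadratic $f_i$ we have $H=0$. The private costs may still be nonsmooth.

Put $\lambda=8kL\kappa$. At a point $x$ with finite private costs define

$$z_i=\operatorname{prox}_{\varphi_i/\lambda}\bigl(x_i-F_i(x)/\lambda\bigr),\qquad w_i=\lambda(x_i-z_i),\qquad\xi_i=w_i-F_i(x)\in\partial\varphi_i(z_i).$$

Let $E_i(x_i,\xi)=\varphi_i(x_i)+\varphi_i^*(\xi)-\langle\xi,x_i\rangle\ge0$. We measure the error of player $i$ by

$$R_i(x)^2=\min_\xi\bigl\{|F_i(x)+\xi|^2+2\lambda E_i(x_i,\xi)\bigr\}. \tag{14}$$

Up to a factor, this is the dual form of the regularized gap function of Fukushima 1992. The minimum is attained at $\xi_i$, because $z_i\in\partial\varphi_i^*(\xi_i)$. Hence $|w_i|\le R_i(x)$. Also $R_i(x)\le|v_i|$ for every $v\in T(x)$.

The method keeps a point $x$ and a number $R\ge\max_iR_i(x)$. It starts from $x^0$ and $R=\|v^0\|_*>0$. In one iteration put

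$$\sigma=\min\Bigl\{\frac R{2\lambda},\frac\mu{16H}\Bigr\},\qquad t=\frac{4L\sigma}R\le\frac14,\qquad I=\{i:|w_i|\ge R/2\},$$

where $\mu/0=\infty$, and let $e_i=-w_i/|w_i|$ for $i\in I$. For $j\in I$, let $x^{[j]}$ be obtained from $x$ by adding $\sigma e_j$ to block $j$. This point lies in $\Omega$, since $\sigma\le|z_j-x_j|$. If $I$ is nonempty, form the matrix

$$A_{ij}=\langle F_i(x^{[j]})-F_i(x),e_i\rangle/\sigma,\qquad i,j\in I,$$

and find a probability vector $s$ maximizing $\min_i(As)_i$. Then set

$$x_i^+=\begin{cases}x_i+\sigma s_ie_i,&i\in I,\\ x_i+t(z_i-x_i),&i\notin I,\end{cases}\qquad R^+=R-\frac{\mu\sigma}8. \tag{15}$$

**Theorem 3.** *Suppose that $F$ satisfies (2) and (13) and is well-posed with modulus $\mu$. Let $M=\|v^0\|_*$ and $0<\varepsilon\le1/2$. Method (15) finds a point with a residual of norm at most $\varepsilon M$ in*

$$O\bigl(k^2\kappa^2\log(1/\varepsilon)+kHM/\mu^2\bigr)$$

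*evaluations.*

*Proof.* We first show that $R^+\ge\max_iR_i(x^+)$. For a probability vector $s$ on $I$, let $x(s)$ be obtained by adding $\sigma s_je_j$ to each block $j\in I$. By (13),

$$\bigl|\langle F_i(x(s))-F_i(x),e_i\rangle-\sigma(As)_i\bigr|\le2H\sigma^2.$$

Condition (4) now shows that Lemma 1 applies to $A$ with $\gamma=\mu-2H\sigma$. The vector $s$ chosen by the method therefore satisfies

$$\langle F_i(x(s))-F_i(x),e_i\rangle\ge\mu\sigma-4H\sigma^2\ge\tfrac34\mu\sigma\qquad\forall i\in I.$$

The players outside $I$ move by at most $ktR/(2\lambda)=\sigma/(4\kappa)$ in total. Put $\Delta_i=F_i(x^+)-F_i(x)$. Then $\langle\Delta_i,e_i\rangle\ge\mu\sigma/2$ for $i\in I$. For all $i$,

$$|\Delta_i|\le2L\sigma,\qquad|\Delta_i|^2\le R\mu\sigma/4.$$

Use the old $\xi_i$ in (14) at the point $x^+$. The function $E_i(\cdot,\xi_i)$ is convex and vanishes at $z_i$, and $x_i^+\in[x_i,z_i]$. For $i\in I$ this gives

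$$R_i(x^+)^2\le R_i(x)^2-2|w_i|\langle\Delta_i,e_i\rangle+|\Delta_i|^2\le R^2-R\mu\sigma/4.$$

For $i\notin I$ it gives

$$\begin{aligned}R_i(x^+)^2&\le(1-t)R_i(x)^2+t|w_i|^2+2|w_i||\Delta_i|+|\Delta_i|^2\\&\le R^2-3RL\sigma+2RL\sigma+R\mu\sigma/4\le R^2-R\mu\sigma/4.\end{aligned}$$

Both bounds are at most $(R^+)^2$, as required.

An iteration either multiplies $R$ by $1-1/(128k\kappa^2)$ or decreases it by $\mu^2/(128H)$. It uses at most $k+1$ evaluations. Stop when $R\le\varepsilon M/2$. The vector $w+F(z)-F(x)$ belongs to $T(z)$, and its norm is at most $R+kLR/\lambda\le2R$. ∎

## 6 Degenerate two person games

A merely monotone game, such as a game of Antipin's class, need not satisfy (3) with any $\mu>0$. It does have at most one equilibrium whenever the private costs are strictly convex. We now show that this property alone gives a dimension-free bound. The method is Tikhonov regularization followed by the method of Section 3.

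**Theorem 4.** *Let $k=2$, let $F$ satisfy (2), and let $\Omega$ have finite diameter $D$ in the norm $\|\cdot\|$. Suppose that game (1) has at most one equilibrium for every choice of strictly convex private costs. Then, for any convex private costs and any $0<\varepsilon\le1/2$, a point with a residual of norm at most $\varepsilon LD$ can be found in $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ evaluations.*

*Proof.* First, (4) holds with $\mu=0$. Otherwise there are $x\ne y$ with $\langle F_i(x)-F_i(y),e_i\rangle<0$ whenever $x_i\ne y_i$, where $e_i=(x_i-y_i)/|x_i-y_i|$. Give $\varphi_i$ the domain $[y_i,x_i]$. If this segment is not a point, let $\varphi_i$ be quadratic on it, with derivative along $e_i$ equal to $-\langle F_i(y),e_i\rangle$ at $y_i$ and to $-\langle F_i(x),e_i\rangle$ at $x_i$. These costs are strictly convex, and both $x$ and $y$ are equilibria. This is a contradiction.

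Fix $\hat x\in\Omega$, and put $\lambda=\varepsilon L/2$ and $F^\lambda(x)=F(x)+\lambda(x-\hat x)$. We claim that $F^\lambda$ satisfies (4) with $\mu=\lambda^2/(4L)$. Let $h=x-y\ne0$, where we may assume $|h_1|\le|h_2|$.

If $|h_1|\ge\lambda|h_2|/(2L)$, take the player $i$ given by (4) for $F$ with modulus zero. Then

$$\frac{\langle F_i^\lambda(x)-F_i^\lambda(y),h_i\rangle}{|h_i|}\ge\lambda|h_1|\ge\frac{\lambda^2}{4L}\|h\|.$$

Otherwise take the second player. Convexity of $f_2$ in its own variable and (2) give

$$\frac{\langle F_2^\lambda(x)-F_2^\lambda(y),h_2\rangle}{|h_2|}\ge\lambda|h_2|-L|h_1|\ge\frac\lambda4\|h\|.$$

This proves the claim.

The map $F^\lambda$ has Lipschitz constant at most $2L$, so Theorem 1 applies with $\kappa=32/\varepsilon^2$. By (9), the initial residual has norm at most $18LD$. It is reduced to $\varepsilon LD/2$ within the stated number of evaluations. Subtracting $\lambda(x-\hat x)$ gives a residual for the original game, of norm at most $\varepsilon LD$. ∎

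Suppose in addition that $F$ is continuously differentiable and satisfies (5) with $\nu=0$ and weights in $[1/\omega,1]$. By Proposition 2, $F^\lambda$ then has modulus $\lambda/(2\omega)$, and the bound improves to $O((\omega/\varepsilon)\log^3(\omega/\varepsilon))$. We do not know whether the exponent $2$ in Theorem 4 is optimal in general. We also do not know whether a bound polynomial in $k$ and $\kappa$ is possible without (13).
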